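# The Exact Limits of Balanced-Source Conditions for a Multiway Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong and Timo showed that their cut-set and separation bounds for the $L$-user finite-field multiway relay channel meet on every channel if the source is *balanced*: its $I$-measure atoms of equal order are non-negative and nearly equal. We determine how far this condition can be relaxed. For non-negative atoms, the best possible ratio at order $k\in[2,L-1]$ is $k/(k-1)$. If negative atoms are allowed and $L\ge4$, the largest relative spread, common to all orders, that still forces the bounds to meet is exactly $1/B$, where $B$ is the largest coefficient of $(2+x)^{L-2}$. This threshold is asymptotic to $6\sqrt{\pi L}\,3^{-L}$. For a spread $\epsilon\in[1/B,1/2]$, the worst ratio of the two bounds is $1+\Theta((\epsilon B-1)/L)$. We also give a balance condition on ordinary conditional mutual informations that covers every symmetric source and in which no single factor can be increased. The same thresholds govern Ong and Timo's formula for centralised storage.

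## I. Introduction

In the *multiway relay channel* [1], $L$ users exchange data through one relay. Ong and Timo [2] studied the following version:

- The data come from an arbitrary discrete memoryless source, and every user must recover all of them.
- Both hops are additive-noise channels over a finite field.

They bounded the optimal source-channel rate from below by a cut-set bound, and from above by the rate of separate source and channel codes. The bounds meet on every channel if the source lies in a class $\mathcal P^*$. Their main structural theorem places every *balanced* source in $\mathcal P^*$. They also suggested bounding the gap between the two bounds when these do not meet. We ask how unbalanced a source can be before it leaves $\mathcal P^*$, and how quickly the gap then opens.

Balance conditions originate in the three-user work of Ong et al. [3]. Ong, Timo and Johnson [4] gave a first version for more users. The class $\mathcal P^*$ also appears in communication for omniscience [5], as the *Type S* sources of Mukherjee et al. [6], and it is known to contain all symmetric sources. We know of no earlier result on the optimality of a balance condition for more than three users.

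Section II sets up the problem. In Section III, we find the best possible factor at every order for the condition of [2], in which atoms are non-negative. It is strictly larger than the factors of [2] and [4] at every order $k\in[2,L-2]$.

Section IV contains our main result. The condition of [2] excludes negative atoms, and so it excludes some symmetric sources. The natural repair is to measure the spread of the atoms relative to their absolute value. For every $L\ge4$, we find the exact tolerance of the repaired condition, and it is exponentially small. The extremal sources are slightly perturbed Reed–Solomon codewords. We also determine the worst ratio of the two bounds beyond this threshold, for spreads up to $1/2$, with the excess over one known to within an absolute constant factor.

In Section V, we show that this collapse disappears if ordinary conditional mutual informations are balanced instead. Section VI applies the results to centralised storage.

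On the relay channel, our examples separate the two bounds of [2]. They do not prevent other codes from attaining the cut-set bound, as happens for some three-user sources [3]. In the storage problem, they are converses for all codes.

## II. The Separation Loss

### A. Notation

We write $[a,b]=\{a,\ldots,b\}$, $S^c=[1,L]\setminus S$, $z^+=\max\{z,0\}$ and $r(S)=\sum_{i\in S}r_i$. A singleton $\{\ell\}$ is written $\ell$. Binomial coefficients vanish outside their usual range. Throughout, $L\ge3$ and
$$n:=L-2 .$$

### B. Source and channel models

The source is $(W_1,\ldots,W_L)\sim p$ on arbitrary finite alphabets. Put $h_\ell:=H(W_{\ell^c}|W_\ell)$. Let $\mathcal R(p)$ be the set of $r\in\mathbb R^L$ with $r(S)\ge H(W_S|W_{S^c})$ for all strict subsets $S\subset[1,L]$.

Over a finite field $\mathcal F$, the relay receives $X_1\oplus\cdots\oplus X_L\oplus Z$, and user $\ell$ receives the relay's input plus a noise $N_\ell$. We assume that $C_\ell:=\log|\mathcal F|-\max\{H(Z),H(N_\ell)\}$ is positive. The optimal number $\kappa^*$ of channel uses per source symbol satisfies [2, Thms. 1 and 2]
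$$\Psi:=\max_\ell\frac{h_\ell}{C_\ell}\ \le\ \kappa^*\ \le\ \Phi:=\min_{r\in\mathcal R(p)}\max_\ell\frac{r(\ell^c)}{C_\ell}.$$

### C. The class $\mathcal P^*$

The class $\mathcal P^*$ consists of the sources for which some $r\in\mathcal R(p)$ has $r(\ell^c)=h_\ell$ for all $\ell$.

**Definition 1.** The *separation loss* $\rho(p)$ is the least $\rho\ge1$ for which some $r\in\mathcal R(p)$ satisfies $r(\ell^c)\le\rho h_\ell$ for all $\ell$. It is infinite if there is no such $\rho$.

Thus $\rho(p)=1$ if and only if $p\in\mathcal P^*$, and $\Phi\le\rho(p)\Psi$ on every channel when $\rho(p)$ is finite. If every $h_\ell$ is positive, then $\Phi=\rho(p)\Psi$ on some channel: take $Z=0$ and choose the $N_\ell$ so that $C_\ell$ is proportional to $h_\ell$. All our counterexamples have every $h_\ell$ positive.

Define
$$\Gamma(T):=\sum_{i\in T}H(W_i)-H(W_T),\qquad D(T):=\frac{|T|-1}{L-1}\,\Gamma([1,L])-\Gamma(T).$$
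The next lemma restates the tests in [2] and [6].

**Lemma 1.** $p\in\mathcal P^*$ if and only if $D(T)\ge0$ whenever $2\le|T|\le L-1$.

*Proof.* The equations $r(\ell^c)=h_\ell$ have the unique solution $r^*_\ell=H(W_\ell)-\Gamma([1,L])/(L-1)$. Substitution gives
$$r^*(T^c)-H(W_{T^c}|W_T)=D(T),\tag{1}$$
and $D$ vanishes on singletons and on $[1,L]$. ∎

### D. Atoms and two building blocks

The conditional multiple-mutual informations $I_K$, for nonempty $K\subseteq[1,L]$, are the atoms of the $I$-measure [7]. They are determined by [2, Lem. 3]
$$H(W_S|W_{S^c})=\sum_{K\subseteq S}I_K .\tag{2}$$
Consequently,
$$\Gamma(T)=\sum_K(|K\cap T|-1)^+I_K .\tag{3}$$
Also, $I(W_A;W_{A'}|W_{A''})$ is the sum of $I_K$ over the sets $K$ that meet $A$ and $A'$ and miss $A''$. We call $|K|$ the *order* of $I_K$. Let $\overline\mu_k$ and $\underline\mu_k$ be the largest and smallest atoms of order $k$, and let $\delta_k:=\overline\mu_k-\underline\mu_k$.

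A *common message* on $K$ is an independent random variable given to the users in $K$. It raises $I_K$ by its entropy, which can be any non-negative number, and changes no other atom.

**Lemma 2.** Suppose that adding common messages to $p$ gives $p'\in\mathcal P^*$, and that $h'_\ell\le\lambda h_\ell$ for all $\ell$, where $\lambda\ge1$. Then $\rho(p)\le\lambda$.

*Proof.* By (2), $\mathcal R(p')\subseteq\mathcal R(p)$. Use the rate tuple that witnesses $p'\in\mathcal P^*$. ∎

For $a\in[1,n]$, the *coded source with redundancy $a$* is a uniform codeword of a Reed–Solomon code of length $L$ and dimension $L-a$. If each symbol has entropy $u$, then $H(W_S|W_{S^c})=u(|S|-a)^+$. Inverting (2) gives
$$I_K=u(-1)^{k-a-1}\binom{k-2}{a-1},\qquad k=|K|\ge2 .\tag{4}$$

## III. Balanced Sources: The Best Possible Factors

For $g=(g_2,\ldots,g_{L-1})$ with every $g_k>1$, let $\mathcal P_g$ be the class of sources with
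$$\overline\mu_k\le g_k\,\underline\mu_k\qquad\text{for all }k\in[2,L-1].$$
This condition forces $\underline\mu_k\ge0$. Ong and Timo [2, Thm. 3] proved that $\mathcal P_g\subseteq\mathcal P^*$ when
$$g_k=\mathsf{gap}_k:=1+\frac{L-1}{k(2L-k-3)} .$$

**Theorem 1.**

(a) $\mathcal P_g\subseteq\mathcal P^*$ if and only if $g_k\le k/(k-1)$ for every $k\in[2,L-1]$.

(b) Every $p\in\mathcal P_g$ has $\rho(p)\le\max\{1,\max_k (k-1)g_k/k\}$. If all the $g_k$ are equal, some $p\in\mathcal P_g$ attains this bound.

*Proof.* See Appendix A. ∎

For example, atoms of order two may differ by a factor of $2$ for every $L$, whereas $\mathsf{gap}_2\to5/4$. The factor $k/(k-1)$ occurs in the proofs of [2] and [4], but there it handles only the constraints of $\mathcal R(p)$ with $|S|<k$. Our proof handles all the constraints at once by exchanging one user at a time.

## IV. Balanced Sources with a Signed $I$-Measure

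### A. Negative atoms

It is remarked in [2, Sec. IV-A] that every source with a symmetric pmf is balanced. This fails for $L\ge4$.

**Example 1.** Let $W_1,\ldots,W_L$ be uniform bits subject to even parity. The pmf is symmetric, but every atom of order three equals $-1$. Hence $\overline\mu_3\le g_3\underline\mu_3$ is false for every $g_3>1$.

The example does not affect Theorem 3 of [2]. It suggests inserting an absolute value into the definition.

**Definition 2.** For $\epsilon\ge0$, let $\mathcal Q_\epsilon$ be the class of sources with
$$\overline\mu_k\le\underline\mu_k+\epsilon\,|\underline\mu_k|\qquad\text{for all }k\in[2,L-1].$$

Every symmetric source lies in $\mathcal Q_0$. For non-negative atoms, Definition 2 is the earlier condition with $g_k=1+\epsilon$, and Theorem 1 then permits $\epsilon=1/(L-2)$.

### B. The exact threshold

Put
$$B_a:=\binom na2^{n-a},\qquad B:=\max_{a\in[0,n]}B_a .$$
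Since
$$2aB_a=(n+1-a)B_{a-1},\tag{5}$$
the maximum is attained at $a=\lfloor(L-1)/3\rfloor$.

**Theorem 2.** Let $L\ge4$. Then $\mathcal Q_\epsilon\subseteq\mathcal P^*$ if and only if $\epsilon\le1/B$.

*Proof.* See Appendix C. ∎

For $L=4,5,6,7,8$, the threshold is $1/4,\ 1/12,\ 1/32,\ 1/80,\ 1/240$. Stirling's formula gives $1/B\sim6\sqrt{\pi L}\,3^{-L}$.

The reason is visible in (4). A coded source has small entropies, but its atoms are exponentially large and cancel. A tiny relative change in the atoms can therefore be a large change in the entropies. The next proposition makes this precise.

**Proposition 1.** Let $L\ge4$, $a\in[1,n]$ and $\epsilon_2,\ldots,\epsilon_{L-1}\ge0$. Put
$$\Lambda:=\sum_{k=2}^{L-1}\epsilon_k\binom n{k-1}\binom{k-1}a .$$
There is a source with $\delta_k=\epsilon_k|\underline\mu_k|$ for all $k\in[2,L-1]$ and
$$\rho(p)\ge1+\frac{a(\Lambda-1)}{2(L-1)(L-1-a)} .$$

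*Proof.* See Appendix B. ∎

**Example 2.** Give four users uniform three-bit strings whose sum is zero. Add one-bit common messages on $\{1,2\}$, $\{1,2,3\}$ and $\{1,2,4\}$. The atoms of order two are $3$ or $4$, and those of order three are $-3$ or $-2$, so $p\in\mathcal Q_{1/3}$. Here $(h_\ell)=(6,6,8,8)$, and
$$r^*_3+r^*_4=8/3<3=H(W_3,W_4|W_1,W_2).$$
Hence $p\notin\mathcal P^*$.

**Remark 1.** Letting the tolerance depend on the order does not avoid the collapse. By Proposition 1, tolerances $\epsilon_k$ can guarantee membership of $\mathcal P^*$ only if $\Lambda\le1$ for every $a$. In particular, they must satisfy
$$\epsilon_k\le\left[\binom{L-2}{k-1}\binom{k-1}{\lfloor k/2\rfloor}\right]^{-1}.$$
The choice $\epsilon_k=\mathsf{gap}_k-1$ fails for every $L\ge4$: when $a=1$, the term $k=L-1$ of $\Lambda$ already equals one.

### C. The gap beyond the threshold

**Theorem 3.** For $L\ge4$ and $1/B\le\epsilon\le1/2$,
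$$1+\frac{\epsilon B-1}{8(L-1)}\ \le\ \sup_{p\in\mathcal Q_\epsilon}\rho(p)\ \le\ 1+\frac{6(\epsilon B-1)}{L-2}.$$

*Proof.* See Appendix E. ∎

Take $\epsilon=1/(L-2)$, for instance. If the atoms are non-negative, then $\Phi=\Psi$ on every channel. If they may be negative, the worst value of $\Phi/\Psi$ has order $3^L/L^{5/2}$.

## V. Balancing Ordinary Conditional Mutual Informations

For $c\in[1,L-2]$, let $\overline\nu_c$ and $\underline\nu_c$ be the largest and smallest values of $I(W_i;W_j|W_A)$, over distinct $i,j\notin A$ and $|A|=c$.

**Theorem 4.** If
$$\overline\nu_c\le\frac{L-1}{L-1-c}\,\underline\nu_c\qquad\text{for all }c\in[1,L-2],$$
then $p\in\mathcal P^*$. The statement becomes false if any one of these factors is increased.

*Proof.* See Appendix F. ∎

Every symmetric source satisfies this condition, whatever the signs of its atoms, and every tolerance in it is at least $1/(L-2)$.

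## VI. Beyond Relaying: Centralised Storage

In the storage problem of [2, Sec. V], the clients write separately encoded data to a passive device. Each client must recover all the data from the device and its own source. The optimal storage rate is $r^*_\Sigma=\min_{r\in\mathcal R(p)}r([1,L])$ [2, Thm. 4].

Summing the constraints $r(\ell^c)\ge h_\ell$ gives
$$r^*_\Sigma\ge\frac1{L-1}\sum_\ell h_\ell ,$$
with equality if and only if $p\in\mathcal P^*$. This proves the following.

**Corollary 1.** The formula $r^*_\Sigma=\sum_\ell h_\ell/(L-1)$ holds throughout $\mathcal P_g$ if and only if $g_k\le k/(k-1)$ for all $k\in[2,L-1]$. For $L\ge4$, it holds throughout $\mathcal Q_\epsilon$ if and only if $\epsilon\le1/B$.

## VII. Summary and Conclusions

The balance theorem of [2] can be improved to the factors $k/(k-1)$ and no further. It can be extended to negative atoms, but for $L\ge4$ the best uniform tolerance is then exactly $1/B$. Theorem 3 describes the gap between the two bounds past that point. Ordinary conditional mutual informations give a much larger tolerance for nearly symmetric sources.

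We have not determined the full set of admissible order-dependent tolerances for signed atoms. Remark 1 gives necessary conditions.

## Appendix A: Proof of Theorem 1

### A. An exchange identity

Let $|T|=t\ge2$ and $\ell\notin T$, and write $j=|K\cap T|$. By (3),
$$(t-1)\Gamma(T\cup\ell)-t\,\Gamma(T)=\sum_{K\ni\ell,\ j\ge1}(t-j)I_K-\sum_{K\not\ni\ell,\ j\ge2}(j-1)I_K .\tag{6}$$
If (6) is non-negative for all $T$ and $\ell$, then $\Gamma(T)/(|T|-1)$ does not decrease as users are added. Lemma 1 then gives $p\in\mathcal P^*$. For $T=\ell^c$, the left side of (6) equals $(L-1)D(T)$.

Each set in the first sum arises in exactly $t-j$ ways from a set in the second sum, by replacing an element of $T$ with $\ell$. Hence (6) equals
$$\sum_{K\not\ni\ell,\ j\ge2}\Big[I_K-\sum_{i\in K\cap T}\big(I_K-I_{(K\setminus i)\cup\ell}\big)\Big].\tag{7}$$

### B. Part (a)

Suppose that $g_k\le k/(k-1)$ for all $k$. For $|K|=k$, each inner difference in (7) is at most $I_K/k$. There are at most $k$ of them, and $I_K\ge0$. Every bracket is therefore non-negative.

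Conversely, suppose that $g_k>k/(k-1)$ for some $k$. Use only common messages on $k$-sets, with entropy $1$ if $L\in K$ and $g_k$ otherwise. This source is in $\mathcal P_g$. For $\ell=L$ and $T=[1,L-1]$, every bracket of order $k$ in (7) equals $k-(k-1)g_k<0$, and the others vanish. Hence $D(T)<0$.

### C. Part (b)

Let $\lambda$ be the stated bound. Raise every atom of order $k\in[2,L-1]$ to $\max\{I_K,\frac{k-1}k\overline\mu_k\}$, which is at most $\lambda I_K$. The new source is in $\mathcal P^*$ by part (a). Atoms of order one are non-negative, so (2) gives $h'_\ell\le\lambda h_\ell$. Now apply Lemma 2.

If every $g_k$ equals $\gamma$, take the source of the previous subsection with $k=L-1$. It has $h_L=\gamma$ and $h_\ell=1$ for $\ell<L$. Every $r\in\mathcal R(p)$ satisfies
$$\sum_{\ell<L}r(\ell^c)\ge(L-2)\,r(L^c)\ge(L-2)\gamma .$$
Hence $\rho(p)\ge\gamma(L-2)/(L-1)$. ∎

## Appendix B: Proof of Proposition 1

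Start with the coded source with redundancy $a$, and measure entropy in units of $u$. On each $K\supseteq\{1,2\}$ with $k=|K|\le L-1$, add a common message of entropy $\epsilon_k\binom{k-2}{a-1}$. At each order, some atom is unchanged. Hence $\underline\mu_k$ is given by (4), and $\delta_k=\epsilon_k|\underline\mu_k|$.

Users 1 and 2 know all the added messages. Therefore
$$h_1=h_2=L-1-a,\qquad H(W_{[3,L]}|W_1,W_2)=L-2-a .$$
For $\ell\ge3$,
$$h_\ell=L-1-a+\sum_k\epsilon_k\binom{n-1}{k-2}\binom{k-2}{a-1}=L-1-a+\frac{a\Lambda}n .$$
Every $r\in\mathcal R(p)$ thus satisfies
$$\begin{aligned}
r(1^c)+r(2^c)&=r([1,L])+r([3,L])\\
&\ge\frac1{L-1}\sum_\ell h_\ell+L-2-a\\
&=2(L-1-a)+\frac{a(\Lambda-1)}{L-1}.
\end{aligned}$$
Divide by $h_1+h_2=2(L-1-a)$. ∎

## Appendix C: Proof of Theorem 2

Take $\epsilon_k=\epsilon$ and $a=\lfloor(L-1)/3\rfloor$ in Proposition 1. Then $\Lambda=\epsilon B_a=\epsilon B$, which proves that $\epsilon\le1/B$ is necessary.

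For sufficiency, we may assume that $\epsilon=1/B$. Note that $B\ge B_0=2^n\ge4$. Below, $a$ ranges over $[1,n]$ and $k$ over $[2,n+1]$ unless stated otherwise.

### A. Preliminaries

Let $J_a$ be $a$ plus a binomial variable with parameters $n-a$ and $1/2$. Then $\mathbb P[J_a=z]=\binom nz\binom za/B_a$. For any function $\phi$,
$$\sum_{z=1}^n\binom nz\binom{z-1}{a-1}\phi(z)=aB_a\,\mathbb E\frac{\phi(J_a)}{J_a}.\tag{8}$$
Since $J_a$ stochastically dominates $J_1$, direct summation for $J_1$ gives
$$\mathbb E\frac1{J_a}\le\frac{2(1-2^{-n})}n,\qquad \mathbb E\frac1{J_a(J_a+1)}\le\frac4{n(n+1)} .\tag{9}$$

The next lemma uses the classical decomposition of a symmetrised entropy function into uniform matroids [8], [9]. We symmetrise over all users but one.

**Lemma 3.** Fix a user $i$, and let $x_{i,k}$ be the mean of $I_K$ over the $k$-sets that omit $i$. There are numbers $w_{i,1},\ldots,w_{i,n}\ge0$ such that:

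(a) $|x_{i,k}|\le\sum_a\binom{k-2}{a-1}w_{i,a}$.

(b) $w_{i,n}=\sum_k\binom{n-1}{k-2}x_{i,k}$ and $h_i\ge\sum_a(n+1-a)w_{i,a}$.

(c) For $\tau\in[1,n]$ and $s=n+1-\tau$, the mean of $D(T')$ over the $(\tau+1)$-sets $T'\ni i$ is $\sum_aG_aw_{i,a}$, where
$$G_a:=\frac{\min\{a\tau,\ s(n+1-a)\}}{n+1}.$$

*Proof.* For $s\in[0,n+1]$, let $F(s)$ be the mean of $H(W_S|W_{S^c})$ over the $s$-sets $S\subseteq i^c$. Put
$$w_{i,a}:=F(a+1)-2F(a)+F(a-1).$$
This is the mean of $I(W_j;W_{j'}|W_{A^c})$ over the $(a+1)$-sets $A\subseteq i^c$ and distinct $j,j'\in A$. It is therefore non-negative.

By (2) and the definition of $w_{i,a}$,
$$F(s)=\sum_{k\ge1}\binom skx_{i,k}=sF(1)+\sum_a(s-a)^+w_{i,a}.$$
The $k$-th forward difference at zero gives $x_{i,k}=\sum_a(-1)^{k-a-1}\binom{k-2}{a-1}w_{i,a}$, which proves (a).

The second difference at $n-1$ gives the first part of (b). The second part follows from $h_i=F(n+1)$ and $F(1)\ge0$.

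By (1) and $r^*(i^c)=h_i$, the mean in (c) is $\frac s{n+1}F(n+1)-F(s)$. The terms in $F(1)$ cancel, and the coefficient of $w_{i,a}$ is
$$\frac{s(n+1-a)}{n+1}-(s-a)^+=G_a .\qquad∎$$

If $p\in\mathcal Q_\epsilon$ with $\epsilon<1$, then $|\underline\mu_k|\le|x_{i,k}|+\delta_k\le|x_{i,k}|+\epsilon|\underline\mu_k|$. Hence, for every user $i$,
$$|\underline\mu_k|\le\frac1{1-\epsilon}\sum_a\binom{k-2}{a-1}w_{i,a}.\tag{10}$$

We now verify the condition of Lemma 1.

### B. Case: $|T|=2$

Relabel the users so that $T=\{1,2\}$, and write $x_k=x_{1,k}$ and $w_a=w_{1,a}$. Let $y_k$ be the mean of $I_K$ over the $k$-sets containing both 1 and 2. Let $v_k$ be the mean over those containing 1 but not 2. Put $b_k=\binom{n-1}{k-2}$. Counting atoms gives
$$\sum_{\ell\ge3}I(W_1;W_2|W_\ell)=n\sum_kb_ky_k,\qquad \sum_{\ell\ge3}I(W_1;W_\ell|W_2)=n\sum_kb_kv_k .\tag{11}$$
In particular, $\sum_kb_kv_k\ge0$.

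The map $z\mapsto z+\epsilon|z|$ is increasing, and $x_k,v_k\ge\underline\mu_k$. Hence $y_k\le x_k+\epsilon|x_k|$ and $y_k\le v_k+\epsilon|v_k|$. Use the first inequality if $v_k\ge x_k$, and the second otherwise. In both cases,
$$y_k-v_k\le\epsilon|x_k|+\epsilon(x_k-v_k).\tag{12}$$
Therefore
$$\begin{aligned}
(n+1)D(T)&\overset{a}{=}\sum_aaw_a-\sum_{\ell\ge3}\big[I(W_1;W_2)-I(W_1;W_\ell)\big]\\
&\overset{b}{=}\sum_aaw_a-n\sum_kb_k(y_k-v_k)\\
&\overset{c}{\ge}\sum_aaw_a-\epsilon n\sum_kb_k|x_k|-\epsilon nw_n\\
&\overset{d}{\ge}\sum_aa(1-\epsilon B_a)w_a-\epsilon nw_n\ \overset{e}{\ge}\ 0 .
\end{aligned}$$

Notes:

- a. Apply Lemma 3(c) with $\tau=1$, for which $G_a=a/(n+1)$. Also, $D(\{1,\ell\})-D(T)=I(W_1;W_2)-I(W_1;W_\ell)$.
- b. By the chain rule, each bracket equals $I(W_1;W_2|W_\ell)-I(W_1;W_\ell|W_2)$. Apply (11).
- c. Use (12), Lemma 3(b) and $\sum_kb_kv_k\ge0$.
- d. Use Lemma 3(a) and $n\sum_kb_k\binom{k-2}{a-1}=aB_a$.
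- e. We have $\epsilon B_a\le1$. Since $B_n=1$, the total coefficient of $w_n$ is $n(1-2\epsilon)\ge0$.

### C. Case: $3\le|T|\le L-1$

Put $t=|T|$, $\tau=t-1$ and $s=L-t$. For $i\in T$, let $T_i$ be a uniformly random $t$-set containing $i$. Define $w_a:=\frac1t\sum_{i\in T}w_{i,a}$ and
$$f(K):=(|K\cap T|-1)^+-\frac1t\sum_{i\in T}\mathbb E\,(|K\cap T_i|-1)^+ .$$
Averaging Lemma 3(c) over $i\in T$ and using (3) gives
$$D(T)=\sum_aG_aw_a-\sum_Kf(K)I_K .$$

By symmetry, $f$ sums to zero over the sets of each size. It vanishes on sets of size $1$ or $L$. Put $P_k:=\sum_{|K|=k}f(K)^+$. Then $\sum_Kf(K)I_K\le\sum_kP_k\delta_k$. Now use $\delta_k\le\epsilon|\underline\mu_k|$, the average of (10) over $i\in T$, and $\epsilon/(1-\epsilon)=1/(B-1)$. We obtain
$$D(T)\ge\sum_aw_a\Big(G_a-\frac{E_a}{B-1}\Big),\qquad E_a:=\sum_k\binom{k-2}{a-1}P_k .$$
It remains to prove that $E_a\le(B-1)G_a$. We treat the two terms of the minimum in $G_a$ separately, after bounding $f$.

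*A linear bound on $f$.* Let $|K|=k$ and $j=|K\cap T|$. If $j=0$, then $f(K)\le0$. If $j\ge1$, use $(z-1)^+\ge z-1$ and
$$\mathbb E|K\cap T_i|=\frac{\tau k+s\,\mathbb 1\{i\in K\}}{L-1}$$
to get $f(K)\le j-\frac{\tau k}{L-1}-\frac{sj}{t(L-1)}$. Since $t(L-1)-s=\tau L$, in both cases
$$f(K)^+\le\frac{\tau L}{L-1}\Big(\frac jt-\frac kL\Big)^+ .\tag{13}$$

*The term $s(n+1-a)$.* The quantity $\frac jt-\frac kL$ is $\frac st$ times the mean of $\frac kL-\mathbb 1\{\ell\in K\}$ over $\ell\in T^c$. Jensen's inequality and (13) give
$$P_k\le\frac{\tau L}{L-1}\cdot\frac st\cdot\frac kL\binom{L-1}k=\frac{\tau s}t\binom n{k-1}\le\frac{sn}{n+1}\binom n{k-1}.$$
By (8), (9) and (5), and because $B\ge2^n$,
$$E_a\le\frac{s}{n+1}\,2aB_a(1-2^{-n})=\frac{s(n+1-a)}{n+1}B_{a-1}(1-2^{-n})\le\frac{s(n+1-a)}{n+1}(B-1).$$

*The term $a\tau$.* The ratio $j/t$ is the mean of $|K\cap T_0|/3$ over the three-element subsets $T_0\subseteq T$. Jensen's inequality and (13) give
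$$P_k\le\frac{\tau}{3(L-1)}\sum_{m=0}^3(mL-3k)^+\binom3m\binom{L-3}{k-m}.$$
This sum telescopes, as in de Moivre's formula for the mean absolute deviation [10]. Put $A_m:=\binom2{m-1}\binom{L-4}{k-m}$. The identity $mL-3k=m(L-3-k+m)-(3-m)(k-m)$ gives
$$(mL-3k)\binom3m\binom{L-3}{k-m}=3(L-3)(A_m-A_{m+1}).$$
Since $A_4=0$, the sum equals $3(L-3)A_m$, where $m\in[1,3]$ is the least integer exceeding $3k/L$.

Write $z=k-1$. The numbers $n(n-1)A_m/\binom nz$, for $m=1,2,3$, are the three entries of
$$M(z):=\max\{(n-z)(n-z-1),\ 2z(n-z),\ z(z-1)\}.$$
Hence
$$P_{z+1}\le\frac\tau{n+1}\binom nz\frac{M(z)}n .$$
By (8), $E_a\le\frac{a\tau}{n+1}Z_a$, where
$$Z_a:=B_a\,\mathbb E\frac{M(J_a)}{nJ_a}.$$
The next lemma completes the proof. ∎

**Lemma 4.** $Z_a\le B-1$ for all $n\ge2$ and $a\in[1,n]$.

*Proof.* See Appendix D. ∎

## Appendix D: Proof of Lemma 4

We have $M(z)\le z^2+(n-z)^2$ for $z\in[1,n]$, with a deficit of $n$ at $z=n$. Therefore
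$$Z_a\le B_a\psi(a)-\frac1n\binom na,\tag{14}$$
where
$$\psi(a):=\mathbb E\Big[\frac n{J_a}-2+\frac{2J_a}n\Big]=n\int_0^1y^{a-1}\Big(\frac{1+y}2\Big)^{n-a}dy-1+\frac an .$$
The integrand is exponential in $a$, so $\psi$ is convex on the real interval from $1$ to $n$. Direct integration gives
$$\psi(1)\le1+\frac1n,\qquad \psi(2)=1-\frac{2-n2^{2-n}}{n(n-1)}\le1,\qquad \psi(n)=1 .$$
Hence $\psi(a)\le1$ for $a\in[2,n]$.

For $2\le a\le n-1$, (14) now gives $Z_a\le B_a-1$. For $a=n$, it gives $Z_n\le1\le B-1$. For $a=1$ and $n\ge6$, it gives
$$Z_1\le(n+1)2^{n-1}-1\le n(n-1)2^{n-3}-1=B_2-1 .$$
In the four remaining cases we evaluate $Z_1=\frac1n\sum_{z=1}^n\binom nzM(z)$.

| $n$ | $M(1),\ldots,M(n)$ | $Z_1$ | $B-1$ |
|---|---|---|---|
| 2 | 2, 2 | 3 | 3 |
| 3 | 4, 4, 6 | 10 | 11 |
| 4 | 6, 8, 6, 12 | 27 | 31 |
| 5 | 12, 12, 12, 12, 20 | 76 | 79 |

∎

## Appendix E: Proof of Theorem 3

For the lower bound, use Proposition 1 with $\epsilon_k=\epsilon$ and $a=\lfloor(L-1)/3\rfloor$. Then $\Lambda=\epsilon B$. Also $a\ge(L-1)/5$, so $a/(L-1-a)\ge1/4$.

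For the upper bound, let $p\in\mathcal Q_\epsilon$ and $\epsilon_0=1/B\le1/4$. The function $\varphi(z)=z+\epsilon_0|z|$ is an increasing bijection of $\mathbb R$ with slope at least $3/4$. Raise every atom of order $k\in[2,L-1]$ to $\max\{I_K,\varphi^{-1}(\overline\mu_k)\}$. This leaves $\overline\mu_k$ unchanged, so the new source $p'$ lies in $\mathcal Q_{\epsilon_0}$. By Theorem 2, $p'\in\mathcal P^*$.

An atom of order $k$ rises by at most
$$\tfrac43\big(\overline\mu_k-\varphi(\underline\mu_k)\big)^+\le\tfrac43(\epsilon-\epsilon_0)|\underline\mu_k| .$$
For each user $\ell$, therefore,
$$\begin{aligned}
h'_\ell-h_\ell&\overset{a}{\le}\frac83(\epsilon-\epsilon_0)\sum_aw_{\ell,a}\sum_k\binom{n+1}k\binom{k-2}{a-1}\\
&\overset{b}{\le}\frac83(\epsilon-\epsilon_0)\sum_aw_{\ell,a}\frac{4aB_a}n\\
&\overset{c}{\le}\frac{16(\epsilon B-1)}{3n}\,h_\ell .
\end{aligned}$$

Notes:

- a. Use (2), and then (10) with $\epsilon\le1/2$.
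- b. By (8), the inner sum equals $(n+1)aB_a\,\mathbb E\frac1{J_a(J_a+1)}$. Apply (9).
- c. By (5), $4aB_a\le2(n+1-a)B$. Apply Lemma 3(b).

Lemma 2 gives the result. ∎

## Appendix F: Proof of Theorem 4

Let $T=\{i_1,\ldots,i_t\}$ and $\ell\notin T$. In terms of Shannon's measures, the right side of (6) is
$$\sum_{i\in T}I(W_\ell;W_{T\setminus i}|W_i)-\sum_{m=2}^tI(W_{i_m};W_{i_1},\ldots,W_{i_{m-1}}|W_\ell).\tag{15}$$
Expand each term by the chain rule. For each $c\in[1,t-1]$, the first sum gives $t$ terms with $c$ conditioning variables, and the second gives $t-c$ such terms. Thus (15) is at least
$$\sum_{c=1}^{t-1}\big[t\,\underline\nu_c-(t-c)\overline\nu_c\big].$$
Since $t\le L-1$, we have $\frac t{t-c}\ge\frac{L-1}{L-1-c}$, so every bracket is non-negative. As in Appendix A, it follows that $p\in\mathcal P^*$.

For sharpness, note that the coded source with redundancy $L-1-c$ has $I(W_i;W_j|W_A)=u\,\mathbb 1\{|A|=c\}$. Choose positive rationals $\beta_1,\ldots,\beta_{L-2}$ with a common denominator $d$. For each $c$, take $d\beta_c$ independent copies of this coded source, all over one field. Add a common message of entropy $du$ on every pair in $[1,L-1]$.

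In units of $du$, a mutual information with $c\ge1$ conditioning variables equals $\beta_c$ if $L\in\{i,j\}$, and $\beta_c+1$ otherwise. Hence $\overline\nu_c/\underline\nu_c=1+1/\beta_c$. For $T=[1,L-1]$ and $\ell=L$, (15) gives
$$(L-1)D(T)=\sum_{c=1}^{L-2}\big[c\beta_c-(L-1-c)\big].$$
The choice $\beta_c=(L-1-c)/c$ gives exactly the factors in the theorem, and it gives $D(T)=0$. Lowering one $\beta_c$ by an arbitrarily small amount increases only the corresponding ratio and makes $D(T)$ negative. ∎
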